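\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rM}{\mathrm{M}}
\newcommand{\IQ}{I_\mathrm{Quad}}
\newcommand{\cW}{\mathcal{W}}

\title{\bf Variance correction of quadratic spectral estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a linear process, the first-order variance of lag-window, multitaper and Welch estimators does not depend on the innovation law. We show that this variance is the best possible only when the law is Gaussian. For any other law with enough moments, a correction built from empirical characteristic functions reduces the integrated variance by a constant factor and leaves the bias asymptotically unchanged. The correction costs $\mathcal O(n\log n)$ operations, does not use the innovation law, and requires neither causality nor any rate of decay of the filter. We also find the exact local asymptotic minimax risk over a range of Sobolev classes with unrestricted phase. It is Pinsker's constant with the sample size multiplied by $J^2/(2J-1)$, where $J$ is the Fisher information of the standardised innovations. The multiplier for quadratic estimators and their linear bias corrections is one. The multiplier $(J+1)/2$ suggested by parametric theory is unattainable, because of all-pass echoes whose delay exceeds the length of the record.
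\end{abstract}

\section{Quadratic Estimators and Non-Gaussian Innovations}

Let $\{X_t\}$ be a real, stationary, zero-mean process observed at times $0,\dots,n-1$, with auto-covariance sequence $\gamma(\tau)$ and power spectral density $f(\omega)=\sum_\tau\gamma(\tau)\e^{-i\omega\tau}$. For functions, write $\|g\|^2=(2\pi)^{-1}\int_{-\pi}^{\pi}|g|^2$. For sequences, write $\|a\|_q=(\sum_j|a_j|^q)^{1/q}$ and $\|a\|_\op=\operatorname{ess\,sup}_\omega|\sum_ja_j\e^{-i\omega j}|$; the latter is the norm of convolution with $a$ on $\ell_2$. The unit impulse at $s$ is $\delta_s$, and $C$ is a constant that may change from line to line.

\begin{assumption}\label{ass}
We have $X_t=\sum_{j=-\infty}^\infty\theta_j\epsilon_{t-j}$. The $\epsilon_t$ are independent with a fixed law $P$, characteristic function $\varphi$, mean zero and variance one, and $\E|\epsilon_t|^{2k+2}<\infty$ for an integer $k\ge1$. The filter $\theta$ may depend on $n$, but $\|\theta\|_\op$ is bounded and $\|\theta-\theta^0\|_q\to0$ for some $0<q\le2$. The limit $\theta^0\in\ell_q$ has a spectral density $f_0$ that is bounded above and away from zero.
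\end{assumption}

Dependence on $n$ is allowed so that the results are locally uniform. A fixed filter with $q=2$ is restricted only by the bounds on its spectrum.

A quadratic estimator is $\IQ(\omega)=\sum_{s,t}Q_{s,t}X_sX_t\e^{-i\omega(s-t)}$, with $Q$ real and symmetric. Put
\[
w_\tau=\sum_tQ_{t,t+\tau},\qquad \frac1\rM=\sum_{s,t}Q_{s,t}^2,\qquad \frac1\zeta=\rM\max_\tau\sum_tQ_{t,t+\tau}^2 .
\]
The expectation of $\IQ(\omega)$ is $\sum_\tau w_\tau\gamma(\tau)\e^{-i\omega\tau}$. In the terminology of \citet{asc}, $\rM$ is the factor of variance reduction, and for positive semi-definite $Q$ the quantity $1/\zeta$ is the bandwidth. Those authors work with a two-sided linear process restricted only through its auto-covariances. They describe the trade-off $\zeta\rM\propto n$ shared by lag-window, multitaper and Welch estimators, and propose a bias correction for all three. With the usual tapers the integrated variance is asymptotically $\|f\|^2/\rM$, whatever the law $P$ \citep{bartlett,parzen}. We ask whether this trade-off limits all spectral estimators or only quadratic ones.

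For Gaussian processes the answer is known. The constant of \citet{pinsker} is attained by a lag-window estimator and cannot be improved \citep{ep,golubev,efromovich}; see also \citet{gnz} and \citet{kk}. These lower bounds are Gaussian and say nothing about a given non-Gaussian law. For such laws the phase of the filter is identifiable \citep{lr}, and parametric models can be fitted more efficiently than by second-order methods \citep{kreiss,gassiat,zac,velasco}. That theory gains efficiency by estimating the filter accurately. Smoothness of $f$ does not permit this, since it places no restriction on the phase. We know of no earlier efficiency bound for the spectrum in this setting.

Theorem~\ref{thm:correct} shows that the variance can nevertheless be reduced for every non-Gaussian law. Theorem~\ref{thm:minimax} and Corollary~\ref{cor} determine the largest possible reduction. Both are expressed through the following quantities.

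\begin{definition}
Define $J\in[1,\infty]$ by $1/J=\inf\{\E g(\epsilon)^2:g\in C_c^\infty,\ \E g'(\epsilon)=1\}$. Let $\mathcal H_k$ be the space of real functions $h(x)=\sum_{u\in U}\mu_u\e^{iux}/\varphi(u)$, where $U$ is a finite symmetric set on which $\varphi\ne0$, and
\begin{equation}\label{eq:mu}
\mu_{-u}=\bar\mu_u,\qquad \sum_{u\in U}\mu_uu^j=0\quad(0\le j\le k).
\end{equation}
Define $1/J_k=\inf_{h\in\mathcal H_k}\E\{\epsilon-h(\epsilon)\}^2$ and
\[
v=1-(1-1/J)^2,\qquad v_k=1-(1-1/J_k)^2 .
\]
\end{definition}

By \citet[Theorem 4.2]{huber}, $J$ is finite exactly when $P$ has an absolutely continuous density $p$ whose score $\psi=-p'/p$ is square integrable, and then $J=\E\psi(\epsilon)^2$. The moment conditions in \eqref{eq:mu} say that $\E h^{(j)}(\epsilon)=0$ for $j\le k$. Thus $1/J_k$ is a form of the order-$k$ bound of \citet{bhatt} for a location parameter.

\begin{proposition}\label{prop:J}
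If $P$ is not Gaussian then $v_k<1$. If the zeros of $\varphi$ are nowhere dense, then $v_k=v$ in each of the following cases: (a) $k=1$; (b) $k=2$ and $P$ is symmetric; (c) $P$ has no continuously differentiable density.
\end{proposition}

\begin{proof}
If $J_k=1$ then $\E\epsilon h(\epsilon)=0$ on $\mathcal H_k$. Taking real and imaginary parts, $\sum\mu_u\varphi'(u)/\varphi(u)=0$ for all complex weights that annihilate polynomials of degree at most $k$. So $\varphi'/\varphi$ is a polynomial near zero. A characteristic function analytic near zero is analytic on the line, so $\varphi$ is the exponential of a polynomial. By the theorem of \citet{marc}, that polynomial has degree at most two.

If $J<\infty$ and $g(x)=x-h(x)$ with $h\in\mathcal H_k$, then $1=\E g'=\E g\psi$. Hence $J_k\le J$. For the converse, take $g\in C_c^\infty$ with $\E g'=1$, and suppose first that $\E g^{(j)}=0$ for $2\le j\le k$. Then $h=x-g+\E g$ satisfies the constraints and $\E(\epsilon-h)^2\le\E g^2$. Approximate $x$ by $\sin(ux)/u$, approximate $g$ by Fej\'er means of a long periodic extension, and move the frequencies off the zeros of $\varphi$. This approximates $h$ in $L^2(P)$ and in each functional $\E h^{(j)}$. These $k+1$ functionals are linearly independent on the trigonometric sums in question, so a vanishing adjustment restores the constraints. This proves (a). It also proves (b), on replacing $g$ by its odd part.

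For (c), let $\Gamma$ be the closure of $\{(g,\E g',\dots,\E g^{(k)}):g\in C_c^\infty\}$ in $L^2(P)\times\mathbb R^k$. A vector $(z,l_1,\dots,l_k)$ orthogonal to $\Gamma$ gives the distributional equation $\sum_j(-1)^jl_jP^{(j)}=-zP$. If its order were at least two, $P$ would have a continuous density. The right side would then be an integrable function, and the density would be continuously differentiable. Hence $l_2=\dots=l_k=0$. It follows that $(g,1,0,\dots,0)\in\Gamma$ whenever $\E g'=1$, and the preceding approximation applies.
\end{proof}

The condition on the zeros holds if $P$ has an exponential moment or is infinitely divisible.

\begin{example}[Laplace innovations]
Here $J=2$ and case (c) applies, so $v_k=3/4$ for every $k$.
\end{example}

\begin{example}[Uniform, exponential or finitely supported innovations]
Here $J=\infty$ and case (c) applies, so $v_k=0$ for every $k$.
\end{example}

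\section{Statistical Properties}

We seek a control variate for the sample auto-covariance: a statistic that is correlated with it and whose population value is negligible. For a linear process $Y=a*\epsilon$, the log characteristic function of $(Y_0,Y_\tau)$ at $(u,u')$ is $\sum_i\log\varphi(ua_i+u'a_{i+\tau})$. At a large lag, one of the two coefficients in each term is small, so differencing in both arguments almost annihilates the sum. Such differencing goes back to the proof of the Darmois--Skitovich theorem \citep{klr}. The constraints $\E h^{(j)}=0$ appear as the power rank in \citet{hh}, and pairwise empirical characteristic functions are used by \citet{hong} and \citet{velasco} to measure serial dependence.

\begin{definition}\label{def:design}
A design consists of finitely supported real sequences $b$ and $\lambda$, a finite symmetric set $U$ with weights satisfying \eqref{eq:mu}, and a level $B>0$. Put $Y=b*X$ and $n_\tau=n-\tau$. For $0\le\tau<n$, define
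\begin{gather*}
\hat\gamma(\tau)=\frac1{n_\tau}\sum_{t=0}^{n_\tau-1}X_tX_{t+\tau},\qquad
\hat\phi_\tau(u,u')=\frac1{n_\tau}\sum_{t=0}^{n_\tau-1}\e^{iuY_t+iu'Y_{t+\tau}},\\
V_\tau=\mathrm{Re}\sum_{u,u'\in U}\mu_u\mu_{u'}\log\frac{\hat\phi_\tau(u,u')}{\hat\phi(u)\hat\phi(u')},
\end{gather*}
where $\hat\phi(u)=\hat\phi_0(u,0)$. The logarithm is the principal one, and $V_\tau=0$ when the expression is undefined. With $[x]_B$ the nearest point to $x$ in $[-B,B]$, the corrected auto-covariance is
\begin{equation}\label{eq:corrected}
\tilde\gamma(\tau)=\hat\gamma(\tau)-n_\tau^{-1/2}\Big[n_\tau^{1/2}\sum_j\lambda_jV_{\tau+j}\Big]_B .
\end{equation}
\end{definition}

Unobserved values of $X$ are set to zero when computing $Y$. This changes $\hat\phi_\tau$ by $\mathcal O(1/n_\tau)$, which is negligible below. Let $\phi$ and $\phi_\tau$ be the characteristic functions of $Y_0$ and $(Y_0,Y_\tau)$. Put $a=b*\theta$, $a^0=b*\theta^0$ and $\phi^0(u)=\prod_i\varphi(ua_i^0)$. We call a design \emph{regular} if $\phi^0\ne0$ on $U$.

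\begin{lemma}\label{lem:bias}
For a regular design, $\phi_\tau(u,u')\to\phi^0(u)\phi^0(u')$ on $U^2$, uniformly in $\tau\ge\frac12\log n$. Let $\Lambda_\tau$ be $V_\tau$ with $\phi_\tau,\phi$ in place of their estimates. Then $\Lambda_\tau=o(n^{-1/2})$ uniformly outside a set of $o(n^{q/(2k+2)})$ lags.
\end{lemma}

\begin{proof}
Since $a\to a^0$ in $\ell_2$, we have $\phi\to\phi^0$ and $\sum_i|a_ia_{i+\tau}|\to0$ uniformly in these $\tau$. For $u\in U$, the numbers $|\varphi(ua_i)|\ge|\phi(u)|$ are bounded away from zero. Also $|\varphi(x+y)-\varphi(x)\varphi(y)|\le|xy|$, by Cauchy--Schwarz. Hence, with $G(x,y)=\log[\varphi(x+y)/\{\varphi(x)\varphi(y)\}]$,
\[
\log\frac{\phi_\tau(u,u')}{\phi(u)\phi(u')}=\sum_iG(ua_i,u'a_{i+\tau})=o(1).
\]
This gives the first assertion. We claim that
\begin{equation}\label{eq:term}
\Big|\sum_{u,u'}\mu_u\mu_{u'}G(ua_i,u'a_{i+\tau})\Big|\le C|a_ia_{i+\tau}|^{k+1}.
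\end{equation}
Near the origin $G$ has $2k+2$ continuous derivatives. If both coefficients are below a small constant $\rho$ in modulus, \eqref{eq:term} follows from \eqref{eq:mu} and Taylor's formula with integral remainder in each variable. If $|a_i|>\rho$, then $a_{i+\tau}=o(1)$. Since $|\varphi(ua_i)|$ is bounded below, $G(ua_i,\cdot)$ has $k+1$ bounded derivatives on a fixed neighbourhood of zero. Expansion in that variable gives the bound $C|a_{i+\tau}|^{k+1}$, which suffices. The remaining case is symmetric.

Put $r=q/(k+1)\le1$. By \eqref{eq:term} and subadditivity of $x\mapsto x^r$,
\[
\sum_{\tau\ge\frac12\log n}|\Lambda_\tau|^r\le C\sum_{\tau\ge\frac12\log n}\sum_i|a_ia_{i+\tau}|^q\le C\|a\|_q^q\sum_{|i|\ge\frac14\log n}|a_i|^q\to0 .
\]
So if $\varepsilon_n\to0$ slowly enough, only $o(n^{r/2})$ lags have $|\Lambda_\tau|>\varepsilon_nn^{-1/2}$.
\end{proof}

The filters need not be summable, so the usual weak dependence bounds are unavailable. We instead apply a variance inequality twice, in the manner of \citet{chatterjee}. Put $\varrho(x)=x^2+\E(1+\epsilon^4)\min(1,x^2\epsilon^2)$, which is continuous and vanishes at zero.

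\begin{lemma}\label{lem:var}
Let $\|a\|_\op,\|a'\|_\op\le C_0$, and let $H$ be a function on $\mathbb R^2$. For finitely supported weights $c$, put $F(a)=\sum_tc_tH(Y_t,Y_{t+\tau})$, where $Y=a*\epsilon$.
\begin{enumerate}
\item[(i)] If the derivatives of $H$ of orders one and two are bounded by one, then $\var F(a)\le C\|c\|_2^2$.
\item[(ii)] If those of order three are too, and $\|c\|_2=1$, then
\[
\var\{F(a)-F(a')\}\le C\varrho(\|a-a'\|_2)+C|\E\nabla H(Y_0,Y_\tau)|^2 .
\]
\end{enumerate}
Here $C$ depends only on $C_0$ and $\E\epsilon^4$.
\end{lemma}

\begin{proof}
For a function $F$ of the innovations, let $\partial_i$ denote differentiation in $\epsilon_i$. Let $F^i$ be $F$ with $\epsilon_i$ set to zero, and let $N_i$ be the supremum of $|\partial_i^2F|$ as that coordinate ranges between $0$ and $\epsilon_i$. The Efron--Stein inequality gives $\var F\le\sum_i\E|F-F^i|^2$. Now $|F-F^i-\epsilon_i(\partial_iF)^i|\le\epsilon_i^2N_i$. Moreover $(\partial_iF)^i$ is independent of $\epsilon_i$ and lies within $|\epsilon_i|N_i$ of $\partial_iF$. Therefore
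\begin{equation}\label{eq:es}
\var F\le C\sum_i\E|\partial_iF|^2+C\sum_i\E(1+\epsilon_i^4)N_i^2 .
\end{equation}
Write $\mathbf Y_t=(Y_t,Y_{t+\tau})$ and $\mathbf a_j=(a_j,a_{j+\tau})$. Then $\partial_iF(a)=\sum_tc_t\mathbf a_{t-i}\cdot\nabla H(\mathbf Y_t)$ and $N_i\le C\sum_t|c_t||\mathbf a_{t-i}|^2$. The operator norm bounds the first sum in \eqref{eq:es}, and Young's inequality bounds the second. This proves (i).

For (ii), put $d=a-a'$, $x=\|d\|_2$ and $\mathbf m=\E\nabla H(\mathbf Y_0)$. The derivative $\partial_i\{F(a)-F(a')\}$ equals
\[
\sum_tc_t\mathbf a'_{t-i}\cdot\{\nabla H(\mathbf Y_t)-\nabla H(\mathbf Y'_t)\}
+\sum_tc_t\mathbf d_{t-i}\cdot\{\nabla H(\mathbf Y_t)-\mathbf m\}
+\sum_tc_t\mathbf d_{t-i}\cdot\mathbf m .
\]
Sum the second moments over $i$. By the operator norm bounds, the first term gives at most $Cx^2$ and the third at most $C|\mathbf m|^2$. By (i), applied to the components of $\nabla H$, the second gives at most $C\sum_{i,t}c_t^2|\mathbf d_{t-i}|^2\le Cx^2$. For the difference $F(a)-F(a')$ we also have
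\[
N_i\le C\sum_t|c_t|\Big[|\mathbf d_{t-i}|(|\mathbf a_{t-i}|+|\mathbf a'_{t-i}|)+|\mathbf a_{t-i}|^2\big\{|(\mathbf Y_t-\mathbf Y'_t)^i|+\min(1,x|\epsilon_i|)\big\}\Big].
\]
The vector $(\mathbf Y_t-\mathbf Y_t')^i$ is independent of $\epsilon_i$ and has second moment at most $2x^2$. The inequalities of Minkowski and Young now bound the last sum in \eqref{eq:es} by $C\varrho(x)$.
\end{proof}

Write $Z_\tau=n_\tau^{1/2}\{\tilde\gamma(\tau)-\gamma(\tau)\}$ for the standardised error of \eqref{eq:corrected}.

\begin{proposition}\label{prop:lln}
Each regular design has a number $\sigma^2$, depending otherwise only on $P$ and $\theta^0$, with the following property. Let $\pi_\tau\ge0$ and $x_\tau$, $0\le\tau<n$, be deterministic, with $\sum\pi_\tau\le1$, $\max\pi_\tau=\mathcal O(n^{-q/(2k+2)})$ and $\sum x_\tau^2\le1$. Then
\begin{equation}\label{eq:lln}
\E\Big|\sum_\tau\pi_\tau(Z_\tau^2-\sigma^2)\Big|\to0,\qquad \E\Big(\sum_\tau x_\tau\pi_\tau^{1/2}Z_\tau\Big)^2\to0 .
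\end{equation}
If $\lambda=0$ then $\sigma^2=\|f_0\|^2$.
\end{proposition}

\begin{proof}
Put $S_\tau=n_\tau^{1/2}\{\hat\gamma(\tau)-\gamma(\tau)\}$. This is a centred quadratic form in $\epsilon$ with matrix $n_\tau^{-1/2}\Theta_1^\top\Theta_2$, where $\Theta_1$ and $\Theta_2$ each consist of $n_\tau$ rows of the convolution operator. The variance of a quadratic form is at most $C$ times the squared Frobenius norm of its matrix. Hence $\E S_\tau^2\le C$ and $\E Z_\tau^2\le C$ at every lag.

We discard the lags with $\min(\tau,n_\tau)\le\log n$. We also discard those for which some $\tau+j$ with $\lambda_j\ne0$ is exceptional in Lemma~\ref{lem:bias}. The discarded lags have total weight $o(1)$ and do not affect \eqref{eq:lln}. Limits below are taken along arbitrary sequences of the remaining lags, and so are uniform over them.

\emph{Linearisation.} By Lemma~\ref{lem:var}(i), the errors of $\hat\phi_\tau$ and $\hat\phi$ are $\mathcal O_p(n_\tau^{-1/2})$. Expand the logarithm in $V_\tau$ to first order. The terms from $\hat\phi$ cancel because $\sum\mu_u=0$. With $h(y)=\sum_u\mu_u\e^{iuy}/\phi^0(u)$, Lemma~\ref{lem:bias} gives $Z_\tau=S_\tau-[S'_\tau+o_p(1)]_B$, where
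\[
S'_\tau=n_\tau^{-1/2}\sum_{t=0}^{n_\tau-1}\sum_j\lambda_j\{h(Y_t)h(Y_{t+\tau+j})-\E h(Y_t)h(Y_{t+\tau+j})\}.
\]

\emph{Approximation.} Take finitely supported filters $\theta'$ and $a'$. Put $X'=\theta'*\epsilon$, $Y'=a'*\epsilon$ and $W_t=h(Y'_t)-\E h(Y'_t)$. Then
\begin{align}
\limsup\E\Big(S_\tau-n_\tau^{-1/2}\sum_tX'_tX'_{t+\tau}\Big)^2&\le C\|\theta'-\theta^0\|_2^2,\label{eq:ap1}\\
\limsup\E\Big(S'_\tau-n_\tau^{-1/2}\sum_{t,j}\lambda_jW_tW_{t+\tau+j}\Big)^2&\le C\|\lambda\|_1^2\,\varrho(\|a'-a^0\|_2).\label{eq:ap2}
\end{align}
The constants depend only on $P$, the operator norms of the filters, and bounds on $h$ and its first three derivatives. The Frobenius bound above gives \eqref{eq:ap1}. For \eqref{eq:ap2}, apply Lemma~\ref{lem:var}(ii) to $H(y,y')=h(y)h(y')$. The mean of $\nabla H$ tends to zero, by Lemma~\ref{lem:bias} and $\sum\mu_u=0$. The centring of $W$ is covered by Lemma~\ref{lem:var}(i), since $|\E h(Y'_t)|\le C\|a'-a^0\|_2$.

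\emph{Limit.} The sequence $(X'_t,W_t)$ is centred and $m$-dependent for some $m$. For large $\tau$ and $\tau'$, a product at times $(t,t+\tau)$ is therefore uncorrelated with one at $(s,s+\tau')$ unless $|t-s|\le m$ and $|t+\tau-s-\tau'|\le m$. In that case the covariance factorises. So the pair of approximating sums has a limiting covariance matrix that is free of $\tau$, and pairs at lags with $|\tau-\tau'|\to\infty$ are eventually uncorrelated. The summands have bounded fourth moments and a dependency graph of bounded degree, so the sums are jointly asymptotically normal \citep{cs}.

Now let $\theta'$ and $a'$ run through the Fej\'er means of $\theta^0$ and $a^0$. These converge in $\ell_2$ with bounded operator norms. By \eqref{eq:ap1} and \eqref{eq:ap2}, $(S_\tau,S'_\tau)$ converges in law and in second moments to a centred Gaussian pair $(S,S')$, with $\E S^2=\|f_0\|^2$. Widely separated lags are asymptotically independent. Thus $Z_\tau$ converges in law to the symmetric variable $S-[S']_B$, and the $Z_\tau^2$ are uniformly integrable.

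Set $\sigma^2=\E(S-[S']_B)^2$. Truncation and Chebyshev's inequality give the first limit in \eqref{eq:lln}. The second expectation there is at most $\{\sum_{\tau,\tau'}\pi_\tau\pi_{\tau'}(\E Z_\tau Z_{\tau'})^2\}^{1/2}$, which tends to zero.
\end{proof}

Designs with given supports of $b$ and $\lambda$ and given cardinality of $U$ form a subset of a Euclidean space. We give the set of all designs the topology of this countable disjoint union.

\begin{proposition}\label{prop:good}
For each $\varepsilon>0$ there is a non-empty open set of regular designs with $\sigma^2\le(v_k+\varepsilon)\|f_0\|^2$.
\end{proposition}

\begin{proof}
First choose $h_*\in\mathcal H_k$ that nearly attains $1/J_k$, and replace it by its best multiple. Then $r=\E h_*(\epsilon)^2=\E\epsilon h_*(\epsilon)$ is close to $1-1/J_k$. This fixes $U$ and $\mu$. Next let $\theta'$ be a Fej\'er mean of $\theta^0$ of high order, and let $\lambda$ be the auto-covariance sequence of $\theta'*\epsilon$. Then \eqref{eq:ap1} is small and $\|\lambda\|_2^2$ is close to $\|f_0\|^2$.

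Finally let $b$ be a Fej\'er mean of the inverse filter of $\theta^0$. As its order grows, $\|b\|_\op$ stays bounded and $a^0\to\delta_0$ in $\ell_2$. The design is then regular, and $h\to h_*$ uniformly, together with its derivatives. Use \eqref{eq:ap2} with $a'=\delta_0$, and use Lemma~\ref{lem:var}(i) to replace $h$ by $h_*$. This shows that $S_\tau-S'_\tau$ is as close as we please in mean square to
\[
\sum_j\lambda_j\,n_\tau^{-1/2}\sum_t\{\epsilon_t\epsilon_{t+\tau+j}-h_*(\epsilon_t)h_*(\epsilon_{t+\tau+j})\}.
\]
The terms in braces are uncorrelated, each with variance $1-2r^2+r^2=1-r^2$. Hence $\E(S-S')^2$ is close to $v_k\|f_0\|^2$, and so is $\sigma^2$ when $B$ is large. Each of these bounds persists under small changes of the design.
\end{proof}

\section{Variance correction of quadratic spectral estimators}

\subsection{Variance correction}

A good design can be found without knowing $P$ or $\theta^0$. At lags of order $n$ the auto-covariances are negligible on average, so the variance of each design can be observed directly.

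Fix a dense sequence of designs, beginning with the null design $\lambda=0$, $U=\{0\}$. Given $D\ge2$, retain those of the first $D$ designs that have $\min_{u\in U}|\hat\phi(u)|\ge1/D$. Among them, select one that minimises
\begin{equation}\label{eq:select}
\sum_{n/4<\tau\le n/2}n_\tau\tilde\gamma(\tau)^2 .
\end{equation}
With the selected design, the variance corrected version of $\IQ$ is
\[
\tilde I(\omega)=\sum_{|\tau|<n}w_\tau\,\tilde\gamma(|\tau|)\,\e^{-i\omega\tau}.
\]

\begin{theorem}\label{thm:correct}
Let Assumption~\ref{ass} hold. There are numbers $v^{(D)}\le1$, depending only on $D$, $P$ and $\theta^0$, with $\lim_{D\to\infty}v^{(D)}\le v_k$ and the following property. For each fixed $D$, and each sequence of quadratic estimators with $1/\zeta=\mathcal O(n^{-q/(2k+2)})$,
\[
\E\|\tilde I-f\|^2\le\{1+o(1)\}\,\|\E\IQ-f\|^2+\{v^{(D)}+o(1)\}\,\frac{\|f_0\|^2}{\rM}.
\]
In particular, if $P$ is not Gaussian then $v^{(D)}<1$ for all large $D$.
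\end{theorem}

\begin{proof}
Let $v^{(D)}\|f_0\|^2$ be the least $\sigma^2$ among those of the first $D$ designs that have $\min_U|\phi^0|>1/D$. The sequence $v^{(D)}$ is non-increasing. It is at most one because of the null design, and its limit is at most $v_k$ by Proposition~\ref{prop:good}.

Since $\hat\phi\to\phi^0$ in probability, with probability tending to one these designs are retained and all irregular ones are discarded. The spectra are uniformly bounded and converge in $L^1$, hence in $L^2$, so $\sum_{\tau>n/4}\gamma(\tau)^2\to0$. Apply Proposition~\ref{prop:lln} with uniform weights. It shows that \eqref{eq:select}, divided by its number of terms, tends in probability to $\sigma^2$ for each regular design. So, on an event $\Omega_n$ of probability tending to one, the selected design is regular and has $\sigma^2\le v^{(D)}\|f_0\|^2$.

Put $\pi_0=\rM w_0^2/n$ and $\pi_\tau=2\rM w_\tau^2/n_\tau$ for $\tau>0$. Cauchy--Schwarz gives $w_\tau^2/n_\tau\le\sum_tQ_{t,t+\tau}^2$, so $\sum\pi_\tau\le1$ and $\pi_\tau\le2/\zeta$. By Parseval's identity,
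\[
\|\tilde I-f\|^2=\|\E\IQ-f\|^2+\frac1\rM\sum_\tau\pi_\tau Z_\tau^2+\frac{2\|\E\IQ-f\|}{\rM^{1/2}}\sum_\tau x_\tau\pi_\tau^{1/2}Z_\tau
\]
for deterministic $x_\tau$ with $\sum x_\tau^2\le1$. On $\Omega_n$, apply \eqref{eq:lln} to each of the finitely many regular designs. Off $\Omega_n$, use $Z_\tau^2\le2S_\tau^2+C$. By \eqref{eq:lln} for the null design, $\sum\pi_\tau S_\tau^2$ is uniformly integrable, so that event contributes $o(1)$ to the expectation of both sums. The bound follows, and the last assertion comes from Proposition~\ref{prop:J}.
\end{proof}

\begin{remark}
\citet{asc} assume $\sum(1+|\tau|)|\gamma(\tau)|<\infty$ and arrive at $\zeta\asymp n^{1/3}$. Theorem~\ref{thm:correct} applies to this choice, with $q=k=2$, for every such process with $f>0$ and six moments. If the filter is absolutely summable, four moments suffice whenever $\zeta\ge n^{1/4}$. If all moments are finite, any polynomial growth of $\zeta$ is covered.
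\end{remark}

\subsection{Computation}

For fixed $u$ and $u'$, the sequence $n_\tau\hat\phi_\tau(u,u')$ is a cross-correlation of $\e^{iuY_t}$ with $\e^{iu'Y_t}$. A design therefore requires $\mathcal O(|U|^2)$ fast Fourier transforms. Given the sequence $w_\tau$ and a fixed $D$, the selection and the evaluation of $\tilde I$ at all Fourier frequencies cost $\mathcal O(n\log n)$.

\section{The efficiency bound}

\subsection{Exact minimax risk}

Let $\beta>1/2$ and $L>0$. Suppose that $\sum|j|^{2\beta}(\theta^0_j)^2<\infty$ and $f_0>0$, as holds for any autoregressive moving average without unit roots. Let $\gamma_0$ be the auto-covariance sequence of $\theta^0$, and define
\[
\mathcal N_\eta=\Big\{\theta:\ \|\theta-\theta^0\|_q\le\eta,\quad\sum_\tau|\tau|^{2\beta}\{\gamma(\tau)-\gamma_0(\tau)\}^2\le L^2\Big\}.
\]
Smoothness is imposed on the spectrum of $\theta$ and not on its phase. The Gaussian benchmark is
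\[
R_n=\{(2\beta+1)L^2\}^{1/(2\beta+1)}\left\{\frac{2\beta\|f_0\|^2}{(\beta+1)n}\right\}^{2\beta/(2\beta+1)} .
\]
Put
\[
r_+=\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \inf_{\hat f}\ \sup_{\theta\in\mathcal N_\eta}\E\|\hat f-f\|^2/R_n ,
\]
and define $r_-$ in the same way with $\liminf$. The infimum is over all estimators, including those that use $P$ and $\theta^0$.

\begin{theorem}\label{thm:minimax}
Let $P$ be as in Assumption~\ref{ass}, let $q\le2$, and let $2<q(2\beta+1)\le2k+2$. Then
\[
v^{2\beta/(2\beta+1)}\le r_-\le r_+\le v_k^{2\beta/(2\beta+1)} .
\]
If the infimum is restricted to estimators $\sum_{s,t}Q_{s,t}(\omega)X_sX_t$, with $Q(\omega)$ any deterministic matrix function, then $r_-=r_+=1$.
\end{theorem}

The restricted class contains every quadratic estimator, and every least squares bias correction of one with a fixed weight matrix. Proposition~\ref{prop:J} gives the following.

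\begin{corollary}\label{cor}
In Theorem~\ref{thm:minimax}, quadratic estimators attain the local asymptotic minimax risk if and only if $P$ is Gaussian. If the zeros of $\varphi$ are nowhere dense, then
\[
r_-=r_+=\left(\frac{2J-1}{J^2}\right)^{2\beta/(2\beta+1)},
\]
read as zero when $J=\infty$, in each of the following cases:
\begin{enumerate}
\item[(a)] $q(2\beta+1)\le4$;
\item[(b)] $q(2\beta+1)\le6$ and $P$ is symmetric;
\item[(c)] $P$ has no continuously differentiable density.
\end{enumerate}
\end{corollary}

\begin{example}[Summable and unrestricted filters]
For $q=1$ the constant is exact when $\beta\le3/2$, or when $\beta\le5/2$ and $P$ is symmetric. For $q=2$ it is exact when $\beta\le1$ and $P$ is symmetric, which includes the rate $\zeta\asymp n^{1/3}$. For Laplace innovations it is exact for $q=2$ and every $\beta>1/2$: the best estimator needs three quarters of the data required by the best quadratic one.
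\end{example}

\begin{remark}
In a parametric two-sided model at white noise, the information per observation for $(\theta_\tau,\theta_{-\tau})$ has diagonal entries $J$ and off-diagonal entries one. The variance factor for $\gamma(\tau)$ is then $2/(J+1)$. This is strictly smaller than $v$ for $1<J<\infty$. The construction below accounts for the difference.
\end{remark}

\subsection{All-pass echoes}

Let $c$ be an even sequence supported on $0<|\tau|<K$, where $K=o(n^{1/2})$ and $\max|c_\tau|=\mathcal O(n^{-1/2})$. Then $\|c\|_1\to0$ and $n\|c\|_2^2=o(n^{1/2})$. Write $\mathsf C$ both for the function $\sum c_\tau\e^{-i\omega\tau}$ and for convolution with $c$.

For a small $\rho>0$ and $|\kappa|\le1$, put $R(x)=\rho+\kappa x/\rho$. For $|z|=1$ and small real $x$,
\begin{equation}\label{eq:allpass}
(1+x)^{1/2}\,\frac{1+Rz}{1+Rz^{-1}}=\sum_{m\ge-1}A_m(x)z^{-m},
\end{equation}
where $A_{-1}=(1+x)^{1/2}R$ and $A_m=(1+x)^{1/2}(1-R^2)(-R)^m$ for $m\ge0$. Let $a^T$ be the real filter whose transfer function is \eqref{eq:allpass} at $x=\mathsf C(\omega)$ and $z=\e^{iT\omega}$. The fraction has modulus one, so $a^T*\epsilon$ has spectrum exactly $1+\mathsf C(\omega)$ for every integer delay $T$.

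Let $\cW$ be an interval of $n+\mathcal O(1)$ integers. As $T\to\infty$ with $n$ fixed, the restriction of $a^T*\epsilon$ to $\cW$ converges in law to that of
\begin{equation}\label{eq:sources}
Y=\sum_{m\ge-1}A_m(\mathsf C)\epsilon^{[m]},
\end{equation}
where the $\epsilon^{[m]}$ are independent copies of the innovation sequence. Indeed, keeping finitely many terms and truncating their filters causes a small mean square error uniformly in $T$. For large $T$ the retained terms involve disjoint sets of innovations.

Assume $J<\infty$ for the rest of this subsection. If $A$ is a convolution operator with bounded inverse and $F$ is a smooth function of the coordinates in $\cW$, bounded together with its derivatives, then integration by parts gives
\begin{equation}\label{eq:ibp}
\E\langle y,\nabla F(A\epsilon)\rangle=\E\,F(A\epsilon)\langle A^{-1}y,\psi(\epsilon)\rangle .
\end{equation}
The right side is at most $J^{1/2}\|A^{-1}y\|_2\sup|F|$ in modulus. So the laws above have densities with uniformly bounded variation. Being tight, these densities are relatively compact in $L^1$, and the convergence to \eqref{eq:sources} holds in total variation.

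The next two lemmas show that the echoes add a term of the form $\psi(\epsilon_s)\psi(\epsilon_t)$ to the score for $c$. Its coefficient can be chosen to cancel part of the information.

\begin{lemma}\label{lem:cond}
Let $\epsilon$ and $\xi$ be independent with law $P$. Then $m_r=r^{-1}\E(\xi\mid\epsilon+r\xi)$ tends to $\psi(\epsilon)$ in mean square as $r\to0$.
\end{lemma}

\begin{proof}
Put $u=p^{1/2}$. This function is bounded and absolutely continuous, with $J=4\int u'^2$. Put $u_\xi(y)=u(y-r\xi)$ and $\bar u=(\E u_\xi^2)^{1/2}$, so that $\bar u^2$ is the density of $\epsilon+r\xi$. Regarding $m_r$ as a function of $y$, and using $\E\xi=0$,
\[
m_r\bar u=\E\left(\xi\,\frac{u_\xi-\E u_\xi}{r}\cdot\frac{u_\xi+\E u_\xi}{\bar u}\right)\qquad\text{where }\bar u>0 .
\]
The first factor tends to $-\xi^2u'$ in $L^2(P\times\mathrm dy)$, by dominated convergence and $\E\xi^4<\infty$. The second has $L^2(P)$ norm at most two, and tends to $2$ in $L^2(P)$ wherever $u>0$. Since $u'=0$ almost everywhere on $\{u=0\}$, we obtain $m_r\bar u\to-2u'$ in $L^2(\mathrm dy)$. Hence $\E m_r^2\to J$.

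For $g\in C_c^\infty$, we have $\E m_rg(\epsilon+r\xi)=r^{-1}\E\xi g(\epsilon+r\xi)\to\E g'(\epsilon)=\E g\psi$. Approximating $\psi$ by such $g$ gives $\E m_r\psi(\epsilon)\to J$. The two limits prove the lemma.
\end{proof}

Write $\psi_t=\psi(\epsilon^{[0]}_t)$ and $\chi_t=(\frac12-2\kappa)\epsilon^{[0]}_t+2\kappa\psi_t$, and put
\[
\ell_j=\sum_{t\in\cW}\psi_t(\chi_{t+j}+\chi_{t-j}).
\]

\begin{lemma}\label{lem:score}
In model \eqref{eq:sources}, uniformly in $c$, in $0<j<K$ and in $F\in C_c^\infty(\mathbb R^\cW)$,
\[
\left|\frac{\partial}{\partial c_j}\E F(Y)-\E F(Y)\ell_j\right|\le\{\varepsilon(\rho)+o(1)\}\,n^{1/2}\sup|F| .
\]
Here $c_{-j}=c_j$, the $o(1)$ is for fixed $\rho$, and $\varepsilon(\rho)\to0$ as $\rho\to0$.
\end{lemma}

\begin{proof}
Assume $\sup|F|=1$. Put $\rho_m=A_m(0)$ and $\alpha_m=A'_m(0)$. As $\rho\to0$,
\begin{equation}\label{eq:limits}
\rho_0\to1,\qquad\alpha_0\to\tfrac12-2\kappa,\qquad\alpha_{\pm1}\rho_{\pm1}\to\kappa,\qquad\alpha_2\rho_2\to0 .
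\end{equation}
Also $\sum_{m\ge3}\sup_{|x|\le\rho^2}|A'_m(x)|=\mathcal O(\rho)$. Let $E_j$ be convolution with $\delta_j+\delta_{-j}$. The derivative in the lemma is $\sum_mT_m$, where
\[
T_m=\E\langle A'_m(\mathsf C)E_j\epsilon^{[m]},\nabla F(Y)\rangle .
\]
Only coordinates in $\cW$ enter this inner product. Conditioning on all sequences except $\epsilon^{[0]}$ and using \eqref{eq:ibp} gives $\sum_{m\ge3}|T_m|\le C\rho n^{1/2}$ for large $n$, with $C$ free of $\rho$.

Now let $m\le2$. Average over $\epsilon^{[3]}$ and $\epsilon^{[4]}$. This replaces $F(Y)$ by $\bar F(\bar Y)$, where $\bar Y$ omits those two terms of \eqref{eq:sources}. One use of \eqref{eq:ibp} in each of the two sequences bounds the Euclidean norm of $\nabla\bar F$ and the operator norm of $\nabla^2\bar F$. The bounds depend on $\rho$ but not on $n$.

The operators $A'_m(\mathsf C)-\alpha_m$ and $A_m(\mathsf C)-\rho_m$ have norm $\mathcal O(\|c\|_1)=o(1)$. At a cost of $o(n^{1/2})$ we may therefore replace $A_m'(\mathsf C)$ by $\alpha_m$. At the same cost we may replace $(\nabla\bar F)_t$, for $t\in\cW$, by $\rho_0^{-1}\{A_0(\mathsf C)\nabla\bar F\}_t$. The latter is $\rho_0^{-1}$ times the derivative of $\bar F(\bar Y)$ in $\epsilon^{[0]}_t$. Integrating by parts in that variable,
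\begin{equation}\label{eq:Tm}
T_m=\frac{\alpha_m}{\rho_0}\sum_{t\in\cW}\sum_{s=t\pm j}\E\,\epsilon^{[m]}_s\psi_t\bar F(\bar Y)+o(n^{1/2}).
\end{equation}

For $m\in\{-1,1,2\}$ we show that $\epsilon_s^{[m]}$ may be replaced in \eqref{eq:Tm} by a conditional expectation. Put
\begin{align*}
\nu_s&=\epsilon_s^{[m]}-\E\big(\epsilon_s^{[m]}\mid\rho_0\epsilon_s^{[0]}+\rho_m\epsilon_s^{[m]}\big),\\
d_s&=\epsilon_s^{[0]}\{A_0(\mathsf C)-\rho_0\}\delta_s+\epsilon_s^{[m]}\{A_m(\mathsf C)-\rho_m\}\delta_s .
\end{align*}
The sequence $\bar Y-d_s$ depends on $(\epsilon_s^{[0]},\epsilon_s^{[m]})$ only through the conditioning variable. As $t\ne s$, it follows that $\E\nu_s\psi_t\bar F(\bar Y-d_s)=0$. Taylor expansion about $\bar Y$ gives
\[
\Big|\sum_{t,s}\E\nu_s\psi_t\bar F(\bar Y)\Big|\le C\,\E\Big\|\sum_{t,s}\nu_s\psi_td_s\Big\|_2+C\sum_{t,s}\E|\nu_s\psi_t|\,\|d_s\|_2^2 .
\]
The first term is $\mathcal O(\|c\|_1n^{1/2})$, by the operator norm bounds and the fourth moment. The second is $\mathcal O(n\|c\|_2^2)$, because $\|\{A_m(\mathsf C)-\rho_m\}\delta_s\|_2=\mathcal O(\|c\|_2)$ by Parseval's identity. Both are $o(n^{1/2})$.

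By Lemma~\ref{lem:cond}, the conditional expectation equals $(\rho_m/\rho_0)(\psi_s+e_s)$. Here $e_s$ is a centred function of the innovations at time $s$, and $\E e_s^2\to0$ as $\rho\to0$. The sum $\sum_{t,s}e_s\psi_t$ has second moment at most $Cn\E e_s^2$. Summing \eqref{eq:Tm} over $m\le2$ and using \eqref{eq:limits} completes the proof.
\end{proof}

Choose $\kappa=-1/(8J-4)$, so that $\chi_t=(2J\epsilon^{[0]}_t-\psi_t)/(4J-2)$. The $\ell_j$ are centred and mutually orthogonal. Since $\E\epsilon\psi=1$,
\begin{equation}\label{eq:info}
\frac{\E\ell_j^2}{n}\to2J\,\E\chi^2+2(\E\chi\psi)^2=\frac{2J(4J^2-3J)+2J^2}{(4J-2)^2}=\frac{J^2}{2J-1}=\frac1v .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:minimax}}

For $y>0$ put
\[
K(y)=\left\{\frac{(\beta+1)(2\beta+1)L^2n}{2\beta y\|f_0\|^2}\right\}^{1/(2\beta+1)} .
\]
Then $K(y)=o(n^{1/2})$, and
\begin{equation}\label{eq:pinsker}
\frac{2\beta}{\beta+1}\,\frac{y\|f_0\|^2K(y)}{n}=y^{2\beta/(2\beta+1)}R_n .
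\end{equation}
Let $q'=\min(q,1)$. Since $q'(2\beta+1)>2$, H\"older's inequality gives $\theta^0\in\ell_{q'}$.

\medskip\noindent\emph{Upper bound.}
Fix $y>v_k$, choose $D$ with $v^{(D)}\le y$, and put $K=K(y)$. Take $w_\tau=1$ for $|\tau|\le\log n$, and $w_\tau=\{1-(|\tau|/K)^\beta\}_+$ otherwise. Take $Q_{s,t}=w_{s-t}/(n-|s-t|)$. Then $\zeta\asymp K$ and
\[
\frac1\rM\sim\frac{4\beta^2K}{(\beta+1)(2\beta+1)n}.
\]
Uniformly over $\mathcal N_\eta$, the spectra are bounded and the squared bias is at most $\{L^2+o(1)\}K^{-2\beta}$. Because $q(2\beta+1)\le2k+2$, Theorem~\ref{thm:correct} applies along every sequence $\theta\in\mathcal N_{\eta_n}$ with $\eta_n\to0$. Its two terms sum asymptotically to at most \eqref{eq:pinsker}. Hence $r_+\le y^{2\beta/(2\beta+1)}$, and we let $y\downarrow v_k$. Using the null design alone, with $y=1$, gives $r_+\le1$ for the restricted class.

\medskip\noindent\emph{Lower bound.}
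We may assume $J<\infty$. We follow the van Trees approach to Pinsker's bound \citep{bl,gl}, with Lemma~\ref{lem:score} in place of an exact score.

Fix $\eta>0$ and a small $\delta>0$, and put $K=K(v)$. Let the $\xi_j$ be independent, with a smooth, symmetric, compactly supported density of variance one and Fisher information at most $1+\delta$. For $\delta K\le j<K$ set
\[
c_{\pm j}=s_j\xi_j,\qquad s_j^2=(1-\delta)\frac vn\{(K/j)^\beta-1\},
\]
and let the other coordinates of $c$ vanish. Let $\theta^1$ be a long truncation of $\theta^0$, with spectrum $f_1$ and auto-covariances $\gamma_1$ supported on $[-m_0,m_0]$. We use the random filter $\theta=\theta^1*a^T$. Its auto-covariance sequence is exactly $\gamma=\gamma_1+\gamma_1*c$.

We check that $\theta\in\mathcal N_\eta$ for all $T$, with prior probability tending to one. The functional $\|\cdot\|_{q'}^{q'}$ is subadditive, and is submultiplicative under convolution. Also $\|c\|_{q'}^{q'}=\mathcal O(Kn^{-q'/2})\to0$. Expanding \eqref{eq:allpass} in a power series gives $\|a^T-\delta_0\|_{q'}\le C\rho$ for large $n$. So the first constraint holds for a long truncation and small $\rho$.

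For the second constraint, $\sum|\tau|^{2\beta}(\gamma_1*c)_\tau^2$ has variance $\mathcal O(1/K)$ and mean at most $\{1-\delta+o(1)\}L^2\|f_1\|^2/\|f_0\|^2$. The Sobolev space of order $\beta>1/2$ is an algebra, so $\gamma_1\to\gamma_0$ in its norm as the truncation lengthens. The second constraint therefore holds with probability tending to one.

For $m_0<\tau\le K+m_0$ we have $\gamma(\tau)=\sum_{j>0}\gamma_1(\tau-j)c_j$, which is bounded by $Cn^{-1/2}$. Given an estimator, let $F$ be the real part of its Fourier coefficient at lag $\tau$, truncated to this range. Treat negative lags in the same way. The total loss of these truncated coefficients is no larger than the original loss, and is always $\mathcal O(R_n)$. The prior mass outside $\mathcal N_\eta$ therefore costs $o(R_n)$.

The data are a function of $a^T*\epsilon$ on an interval $\cW$ of length $n+\mathcal O(1)$. By convergence in total variation we may let $T\to\infty$ and work in \eqref{eq:sources}. By approximation we may assume $F\in C_c^\infty$.

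Let $p_j$ be the derivative of the log prior density with respect to $c_j$. Integration by parts in $c_j$, followed by Lemma~\ref{lem:score}, gives
\[
\E\{F-\gamma(\tau)\}(\ell_j+p_j)=\gamma_1(\tau-j)+\mathcal O\{\varepsilon(\rho)\}+o(1),
\]
where $\E$ now includes the prior. The variables $\ell_j+p_j$ are orthogonal. By \eqref{eq:info}, their variances are at most $\{1+o(1)\}n/v+(1+\delta)s_j^{-2}$. Apply Bessel's inequality over $|j-\tau|\le m_0$, and sum over positive and negative lags. The maximal risk is at least
\begin{equation}\label{eq:bayes}
2\|f_1\|^2\sum_{\delta K\le j<K}\frac1{n/v+(1+\delta)s_j^{-2}}-\{C\varepsilon(\rho)+o(1)\}R_n ,
\end{equation}
with $C$ free of $\rho$. Each summand is at least $(1-\delta)(1+\delta)^{-1}(v/n)\{1-(j/K)^\beta\}$. Let $n\to\infty$, then $\rho\to0$, then $\theta^1\to\theta^0$, and finally $\delta\to0$. By \eqref{eq:pinsker}, $r_-\ge v^{2\beta/(2\beta+1)}$.

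\medskip\noindent\emph{Quadratic estimators.}
Here $J$ may be infinite. Use the same prior with $v$ replaced by one, and take $\kappa=0$. The loss at each lag is continuous and non-negative, so convergence in law and Fatou's lemma again allow $T\to\infty$. Model \eqref{eq:sources} becomes $Y=A\epsilon'$, with $A=(1+\mathsf C)^{1/2}$ and $\epsilon'=\sum_m\rho_m\epsilon^{[m]}$. The $\epsilon'_t$ are independent with variance one. Since $\sum\rho_m^4<1$,
\[
\E\epsilon_t'^4=3+(\E\epsilon^4-3)\sum_m\rho_m^4>1 .
\]

The estimate of $\gamma(\tau)$ is $Y^\top GY$, for a symmetric matrix $G$ supported on $\cW^2$. Given $c$, its mean is $\tr G+\sum_jx_jc_j$, where $x_j=\tr(GE_j)$ and $\delta K\le j<K$. With $H=AGA$, its variance is
\[
2\sum_{s\ne t}H_{s,t}^2+(\E\epsilon_t'^4-1)\sum_tH_{t,t}^2 .
\]
Let $\Xi$ be the restriction of $\sum_jx_jE_j$ to $\cW^2$. It has zero diagonal, and its squared Frobenius norm is at most $2|\cW|\|x\|_2^2$. We have $\|x\|_2^2=\tr(G\Xi)=\tr(HA^{-1}\Xi A^{-1})$, and $A$ tends to the identity in operator norm. By Cauchy--Schwarz, the variance is at least $\{1-o(1)\}\|x\|_2^2/n$.

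The bias is affine in the $\xi_j$, so its fourth moment under the prior is at most a constant times the square of its second. Restriction to $\mathcal N_\eta$ thus changes its mean square by a factor $1-o(1)$. The Bayes risk at lag $\tau$ is therefore at least $1-o(1)$ times
\[
\sum_j\Big[\{x_j-\gamma_1(\tau-j)\}^2s_j^2+\frac{x_j^2}n\Big]\ge\sum_j\frac{\gamma_1(\tau-j)^2}{n+s_j^{-2}} .
\]
Summing over lags as in \eqref{eq:bayes} gives $r_-\ge1$. \qed

\begin{remark}
When $q(2\beta+1)$ is large and $P$ has a smooth density, the two bounds in Theorem~\ref{thm:minimax} need not meet. Quadratic estimators are still inefficient for non-Gaussian $P$, but the exact constant remains open. The lower bound of one does not cover bias corrections with data-dependent weights, although the general lower bound does. All of the results concern integrated error and are asymptotic. We have not quantified the values of $D$ and $n$ at which the gain appears, and since $1-v=(1-1/J)^2$, the gain is small for innovations with $J$ close to one.
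\end{remark}

\end{document}
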